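# On the Inevitability of Local Optima in Learning Bayesian Networks from Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the local optima that equivalence search meets when a Bayesian network (BN) is learned from a finite sample. For Gaussian BNs with weak arcs of strength $\theta$, they are exactly the inclusion optimal models of a length-bounded form of d-separation. This yields, for every DAG, the power of $1/\theta$ that the sample size must exceed for spurious local optima to vanish. No fixed power suffices on large networks: every large connected DAG of bounded degree, with typical weights, has exponentially many local optima, and stochastic equivalence search returns each with exponentially small probability. Greediness can overcome this. Without cycles of length three or four, greedy equivalence search (GES) recovers an $n$-node network from $O(\theta^{-4}\log n)$ cases. For separated weights, any fixed positive degree of greediness succeeds with probability bounded below independently of $n$. On the square grid, however, two-phase GES can need exponentially many cases. Finally, a Markov chain of any fixed strength keeps $4^{n-o(n)}$ local optima until the sample size is exponential in $n$.

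## 1 INTRODUCTION

Score-based learning of Bayesian networks rests on a result of Chickering (2002). When the data are faithful to a DAG and the sample size tends to infinity, the generative model is the only local optimum for the inclusion boundary neighborhood. Chickering and Meek (2002) extend this to distributions that satisfy the composition property, whose local optima are the inclusion optimal models.

Nielsen, Kočka and Peña (2003) observe that greediness plays no part in these results. They introduce the $k$-greedy equivalence search algorithm (KES), which ranges from stochastic equivalence search (SES, $k=0$) to greedy equivalence search (GES, $k=1$), and prove the same guarantees for every $k$. Their experiments tell a different story. On 20000 cases from the faithful Alarm network, 1000 runs of SES end in 1000 different local optima, all worse than the output of GES. With $k=0.4$ and $k=0.8$, respectively 82 and 435 runs match the score of GES. The asymptotic theory explains neither where these local optima come from nor why greediness avoids them.

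Later finite-sample theory gives sufficient conditions for success. Nandy et al. (2018) prove high-dimensional consistency of GES under strong faithfulness and a bound on the graphs that an oracle search builds. Zhou and Chang (2023) exclude spurious optima under a related condition on all orderings. Such conditions are restrictive (Uhler et al. 2013), and failures of GES are documented experimentally (Lu et al. 2021, Nazaret and Blei 2024). To our knowledge, no earlier result says which faithful networks have spurious local optima, how many they have, or what greediness gains.

We answer these questions for Gaussian BNs with weak arcs. A sample has a *horizon*: it reveals a dependence only if a short enough walk carries it. The independencies that appear to hold then satisfy composition but, in general, are faithful to no DAG. So the theory that Nielsen et al. developed for unfaithful distributions governs faithful ones at finite sample size. We obtain the following results.

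- For every DAG, we identify all local optima and the exact sample size exponent at which only the generative model remains (Theorem 3).
- Every large connected network of bounded degree, with typical weights, has exponentially many local optima, and SES almost never returns the same one twice (Theorem 4). This is the main result. It involves no specially constructed graph and no cancellation of weights.
- Without short cycles, GES succeeds on the same data. For separated weights, KES with any $k>0$ succeeds with probability bounded below independently of the number of nodes (Theorem 6).

Two further results hold at a fixed arc strength and up to exponential sample sizes. They concern Markov chains (Theorem 5) and the failure of GES on grids (Theorem 7).

Neglecting long paths is an idea used for constraint-based learning by Anandkumar et al. (2012) and Sondhi and Shojaie (2019). Lam et al. (2022) show that faithfulness is equivalent to uniqueness of the minimal model, and Theorem 3 uses a form of their argument.

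Section 2 fixes the notation and quotes the results that we need. Section 3 describes and counts the local optima, Section 4 studies greediness, and Section 5 concludes.

## 2 BASIC CONCEPTS

All graphs are DAGs over a set $V$ of $n$ nodes. We write $Pa_H(y)$ for the parents of $y$ in $H$, $Pre(y)$ for its predecessors in a causal order, and $H[Q]$ for the subgraph induced by $Q$. Degrees, distances, cycles and connectedness refer to the skeleton. A *v-structure* is a triple $x\to y\leftarrow z$ with $x$ and $z$ non-adjacent. An arc $x\to y$ is *covered* if $Pa_H(y)=Pa_H(x)\cup\{x\}$.

A *walk* may repeat nodes and arcs. It is *active* given $Z$ if its ends are outside $Z$, every collider occurrence is in $Z$, and every other occurrence is outside $Z$. Two nodes are d-separated by $Z$ iff no active walk joins them (Shachter 1998). We identify the *model* $M(H)$ with the d-separations of $H$. We say that $M(H)$ *includes* $M(H')$ if every d-separation of $H$ holds in $H'$. DAGs with the same model are *equivalent*.

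A *semi-graphoid* $J$ is a set of statements $X\perp Y|Z$ that contains the trivial ones and is closed under symmetry, decomposition, weak union and contraction. It is *compositional* if $X\perp Y|Z$ and $X\perp U|Z$ imply $X\perp YU|Z$. A DAG is an *I-map* of $J$ if all its d-separations belong to $J$. An I-map, or its model, is *inclusion optimal* if no I-map has a strictly smaller model.

**Theorem 1** *(Verma and Pearl 1988, 1990) Two DAGs are equivalent iff they have the same adjacencies and v-structures. A DAG $H$ with a given causal order is an I-map of a semi-graphoid $J$ iff $J$ contains $y\perp Pre(y)\setminus Pa_H(y)\,|\,Pa_H(y)$ for every $y$.*

**Theorem 2** *(Chickering 2002, Theorem 4) If $M(H)$ includes $M(H')$, then a sequence of covered arc reversals and arc additions transforms $H'$ into $H$. Covered arc reversals preserve the model.*

The *neighbors* of $M(H)$, which form its inclusion boundary, arise by adding or deleting one arc $x\to y$ in a DAG equivalent to $H$. Let $Z$ be the set of the other parents of $y$ in that DAG. The neighbor is determined by $M(H)$ and the triple $(x,y,Z)$. Indeed, an addition creates the v-structures $x\to y\leftarrow z$ for the nodes $z\in Z$ not adjacent to $x$. A deletion creates the v-structures $x\to u\leftarrow y$ for the common neighbors $u\notin Z$. A neighbor is *improving* if it has a higher score, and a *local optimum* is a model with no improving neighbor.

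KES starts from the empty graph. While the set $B$ of improving neighbors is nonempty, it draws a uniformly random subset of size $\max(1,\lceil k|B|\rceil)$ and moves to its best member. Thus SES moves to a uniformly random improving neighbor. The *two-phase* GES of Meek (1997) and Chickering (2002) makes best additions while they improve the score, and then best deletions.

The *generative* DAG $G$ has degrees at most $\Delta\ge2$, and distances always refer to $G$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes. Except in Section 3.4, the variables satisfy
$$X_v=\theta\sum_{u\in Pa_G(v)}w_{uv}X_u+\xi_v,\qquad \tfrac12\le|w_{uv}|\le1,\qquad 0<\theta\le\frac1{10\Delta},$$
with independent standard normal $\xi_v$. We write $w_{uv}=w_{vu}$, and $w_{uv}=0$ for non-adjacent nodes. Let $\Sigma$ be the covariance matrix and $\hat\Sigma$ the matrix of second moments of $N$ independent cases. Conditional covariances and partial correlations are denoted $\Sigma_{xy|Z}$ and $\rho_{xy|Z}$, with hats for their sample versions.

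The score of a DAG is its maximized Gaussian log-likelihood minus $\lambda$ times its number of arcs. The BIC has $\lambda=\frac12\log N$. Put $\varepsilon=\lambda/N$ and assume $\varepsilon\le1$. Adding $x\to y$ when $y$ has parents $Z$ changes the score by $N(g(x,y|Z)-\varepsilon)$, where
$$g(x,y|Z)=-\tfrac12\log\big(1-\hat\rho_{xy|Z}^{\,2}\big).$$

Let $\mathcal E_\eta$ be the event that every entry of $\hat\Sigma-\Sigma$ is at most $\eta\sqrt\varepsilon$ in absolute value, and let $\mathcal E=\mathcal E_{1/100}$. For $\eta\le1$, its probability is at least $1-4n^2e^{-c_0\eta^2\lambda}$ with an absolute constant $c_0>0$ (Ravikumar et al. 2011, Lemma 1). Hence $\mathcal E$ holds with probability tending to one if $n$ is fixed and $\lambda\to\infty$. The same is true if $n\to\infty$ and $\lambda\ge C_0\log n$ for an absolute constant $C_0$.

## 3 LOCAL OPTIMA

### 3.1 THE HORIZON OF A SAMPLE

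For a walk $\pi$ in $G$, let $|\pi|$ be its length, $c(\pi)$ its number of collider occurrences and $w(\pi)$ the product of its weights. The first lemma is a conditional form of the path rule of Wright (1934). See Draisma et al. (2013) for related expansions.

**Lemma 1** *For $x,y\notin Z$, possibly equal,*
$$\Sigma_{xy|Z}=\sum_\pi(-1)^{c(\pi)}\theta^{|\pi|}w(\pi),$$
*where $\pi$ ranges over the walks from $x$ to $y$ that are active given $Z$. The walks of length at least $j$ contribute at most $\frac{10}9(\theta\Delta)^j$ in absolute value.*

**Proof:** At most $\Delta^j$ walks of length $j$ start at a node, which gives the bound. Define $\tilde X$ by the same equations and noise as $X$, but with all arcs out of $Z$ removed. By induction, $X_v-\tilde X_v$ is a linear combination of the $X_z$ with $z\in Z$ preceding $v$. So $\tilde X_Z$ and $X_Z$ have the same span, and $\tilde X$ and $X$ have the same conditional covariances given $Z$.

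The covariance $T_{uv}$ of $\tilde X_u$ and $\tilde X_v$ is the sum of $\theta^{|\pi|}w(\pi)$ over the collider-free walks from $u$ to $v$ in the reduced graph. These walks have no interior node in $Z$, and they can meet an end in $Z$ only with an arrowhead. Write $T_{ZZ}=I+T'$. The absolute row sums of $T'$ are at most $1/9$, so
$$\Sigma_{xy|Z}=T_{xy}+\sum_{i\ge1}(-1)^i\,T_{xZ}(T')^{i-1}T_{Zy}.$$
The $i$-th term enumerates the active walks with $i$ collider occurrences. □

**Lemma 2** *Assume $\mathcal E$ and $|Z|\le\varepsilon^{-1/2}$. Then $|\hat\Sigma_{xy|Z}-\Sigma_{xy|Z}|\le\sqrt\varepsilon/50$. Moreover, for $x\ne y$, we have $g(x,y|Z)<\varepsilon$ if $|\Sigma_{xy|Z}|\le\sqrt\varepsilon/2$, and $g(x,y|Z)>\varepsilon$ if $|\Sigma_{xy|Z}|\ge2\sqrt\varepsilon$.*

**Proof:** Let $\delta=\sqrt\varepsilon/100$. Let $a$ and $b$ be the coefficient vectors of the population residuals of $X_x$ and $X_y$ on $X_Z$. The absolute row sums of $\Sigma-I$ are at most $1/9$, so $\|a\|_1,\|b\|_1\le9/8$. We have
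$$\hat\Sigma_{xy|Z}=a^\top\hat\Sigma b-(\hat\Sigma a)_Z^\top\,\hat\Sigma_{ZZ}^{-1}\,(\hat\Sigma b)_Z .$$
The first term is within $(9/8)^2\delta$ of $\Sigma_{xy|Z}$. Since $(\Sigma a)_Z=(\Sigma b)_Z=0$, the two vectors in the second term have entries of size at most $9\delta/8$. The eigenvalues of $\hat\Sigma_{ZZ}$ are at least $8/9-|Z|\delta$, and $|Z|\delta\le1/100$. The total error is therefore below $2\delta$.

By Lemma 1, the sample conditional variances then lie in $[0.96,1.04]$. The claims on $g$ follow from $g\ge\hat\rho^2/2$, and from $g\le\hat\rho^2$ when $\hat\rho^2\le1/2$. □

Let $d(x,y|Z)$ be the length of a shortest active walk in $G$ between distinct nodes $x$ and $y$, or $\infty$ if there is none. When it is finite, let $P_{xyZ}(w)$ be the sum of $(-1)^{c(\pi)}w(\pi)$ over the shortest active walks. This polynomial is not zero. Indeed, $c(\pi)$ is half the number of steps along arcs with head in $Z$, so walks with the same monomial have the same sign.

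Fix an integer $L\ge1$ and a number $\gamma>0$. Call a node $y$ *regular* if $|P_{xyZ}(w)|\ge\gamma$ whenever $d(x,y|Z)\le L$. We say that the sample has *horizon* $L$ if
$$A\theta^{2L+2}\le\varepsilon\le\theta^{2L}/A,\tag{1}$$
where $A=A(\Delta,L,\gamma)$ is a sufficiently large constant. Note that (1) forces $\theta\le1/A$ and $\varepsilon\le1/A$. For any fixed $\alpha\in(L,L+1)$, it holds for $\varepsilon=\theta^{2\alpha+o(1)}$ as $\theta\to0$.

**Lemma 3** *Assume (1), $\mathcal E$ and $|Z|\le\varepsilon^{-1/2}$. If $d(x,y|Z)>L$, then $g(x,y|Z)<\varepsilon$. If $d(x,y|Z)\le L$ and $y$ is regular, then $g(x,y|Z)>\varepsilon$.*

**Proof:** In the first case, Lemma 1 gives $|\Sigma_{xy|Z}|\le\frac{10}9\Delta^{L+1}\sqrt{\varepsilon/A}\le\sqrt\varepsilon/2$. In the second case, with $j=d(x,y|Z)$,
$$|\Sigma_{xy|Z}|\ge\theta^j\big(\gamma-\tfrac{10}9\Delta^{j+1}\theta\big)\ge\gamma\theta^L/2\ge2\sqrt\varepsilon .$$
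Apply Lemma 2. □

For typical weights, almost all nodes are regular.

**Lemma 4** *Let the weights be independent, with densities bounded by $\kappa$, and let $\beta>0$. There are $\gamma,c'>0$, depending only on $\Delta,L,\kappa,\beta$, such that with probability at least $1-e^{-c'n}$ at most $\beta n$ nodes are not regular.*

**Proof:** The regularity of $y$ involves only the ball of radius $L$ around $y$. It thus concerns boundedly many nonzero polynomials, taken from a finite list up to renaming of variables. Their zero sets have measure zero. So for small $\gamma$, each node fails to be regular with probability at most $\beta/2$. There are at most $\Delta n/2$ weights, and each affects at most $\Delta^{L+1}$ nodes. McDiarmid's inequality completes the proof. □

Such random weights also give a distribution faithful to $G$ almost surely.

### 3.2 INCLUSION OPTIMALITY UP TO THE HORIZON

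Let $J_L(G)$ be the set of statements $X\perp Y|Z$ such that no walk of length at most $L$ from $X$ to $Y$ in $G$ is active given $Z$.

**Lemma 5** *(a) $J_L(G)$ is a compositional semi-graphoid.*

*(b) Every I-map $H$ of $J_L(G)$ has all the adjacencies of $G$, and $G$ is inclusion optimal.*

*(c) Let $L\ge2$, let $x,y,z$ be a path in $G$, and let $x$ and $z$ be non-adjacent in an I-map $H$. Then $y$ is a collider on this path in $H$ iff it is one in $G$.*

**Proof:** (a) Symmetry, decomposition and composition are immediate. For the other two axioms, cut a walk from $X$ at its first visit to $Y\cup U$. If the walk was active given $ZU$, the initial piece is active given $Z$, which proves weak union. If it was active given $Z$, the piece either ends in $U$, or ends in $Y$ and is active given $ZU$. This proves contraction.

(b) Non-adjacent nodes of $H$ are d-separated by some set, whereas an arc of $G$ is an active walk of length one. Clearly $G$ is an I-map. By Theorem 2, a strictly smaller model has fewer adjacencies, so it is not an I-map.

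(c) Let $Z$ d-separate $x$ and $z$ in $H$. Then $y\in Z$ iff $y$ is not a collider in $H$. If its status in $G$ were different, the path would be an active walk of length two in $G$. □

Adding $x\to y$ to $H$ is a *$J$-addition* if $x\perp y|Pa_H(y)$ is not in $J$. Deleting $x\to y$ is a *$J$-deletion* if $x\perp y|Pa_H(y)\setminus\{x\}$ is in $J$. The next lemma restates known arguments for an abstract $J$. Parts (a) and (b) are due to Chickering and Meek (2002), part (c) is Theorem 5 of Nielsen et al. (2003), and part (d) follows Lam et al. (2022).

**Lemma 6** *Let $J$ be a compositional semi-graphoid.*

*(a) An I-map admits no $J$-addition. A deletion from an I-map leaves an I-map iff it is a $J$-deletion.*

*(b) A model is inclusion optimal iff none of its DAGs admits a $J$-addition or a $J$-deletion.*

*(c) Every inclusion optimal DAG can be built from the empty graph by $J$-additions.*

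*(d) If $x\perp y|Z$ is in $J$, then $Z$ d-separates $x$ and $y$ in some inclusion optimal DAG.*

**Proof:** (a) The statement tested by an addition or a deletion is a d-separation of the DAG without the arc. Conversely, a $J$-deletion preserves the condition of Theorem 1, by contraction.

(b) If $H$ is not an I-map, then a statement of Theorem 1 fails, and composition yields a $J$-addition. If $H$ is an I-map that is not inclusion optimal, apply Theorem 2 to $H$ and a strictly smaller I-map. Undoing the last addition in the sequence is a $J$-deletion from a DAG equivalent to $H$. The converse follows from (a).

(c) Let $H$ be inclusion optimal and let $F$ be a proper subgraph, with the same causal order. Since $F$ is not an I-map, some $y$ depends on $Pre(y)\setminus Pa_F(y)$ given $Pa_F(y)$. By contraction with the statement for $y$ in $H$, it depends on $Pa_H(y)\setminus Pa_F(y)$ given $Pa_F(y)$. By composition, one of the missing arcs is a $J$-addition to $F$.

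(d) Take the complete DAG for an order that begins with $Z,x,y$, and delete $x\to y$. The result is an I-map, and any inclusion optimal model included in it will do. □

Define the *depth* $\ell(G)$ as the largest finite value of $d(x,y|Z)$. A shortest path is active given its colliders, so $\ell(G)$ is at least the diameter of any component of $G$.

**Theorem 3** *Fix any DAG $G$ and weights at which no polynomial $P_{xyZ}$ vanishes. Let $L\ge1$, $\alpha\in(L,L+1)$ and $N=\lceil\theta^{-2\alpha}\rceil$, and use the BIC. With probability tending to one as $\theta\to0$:*

*(a) the local optima are exactly the inclusion optimal models of $J_L(G)$, and SES returns each of them with nonzero probability;*

*(b) $M(G)$ is the only local optimum iff $\alpha>\ell(G)$;*

*(c) $M(G)$ is the only global optimum if $\alpha>2$.*

**Proof:** All nodes are regular for some $\gamma$. Condition (1) and $n\le\varepsilon^{-1/2}$ hold for small $\theta$, and $\mathcal E$ holds with probability tending to one. By Lemma 3, the improving moves are then the $J_L(G)$-additions and the $J_L(G)$-deletions. So (a) follows from Lemma 6(b,c).

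If $L\ge\ell(G)$, then $J_L(G)$ consists of the d-separations of $G$, and every I-map includes $M(G)$. Otherwise $L<d(x,y|Z)<\infty$ for some triple, and Lemma 6(d) gives a local optimum other than $M(G)$. This proves (b).

A global optimum is an I-map, by (a). Complete any I-map to a full DAG, one arc at a time. Each addition has $d(x,y|Z)>L$, and hence $g=O(\theta^{2L+2})+O_P(1/N)=o_P(\varepsilon)$. All I-maps thus have the same log-likelihood up to $o_P(\lambda)$, and a global optimum has the fewest arcs among them. By Lemma 5(b,c), it has the adjacencies and v-structures of $G$. □

**Example 1** *Let $G$ be $1\to2\to3\to4$, which has depth three, and let $2<\alpha<3$. The DAG with arcs $1\to2$, $4\to2$, $2\to3$, $4\to3$ is an I-map of $J_2(G)$, because nodes 1 and 4 appear independent. It has no covered arc and admits no $J_2(G)$-deletion. So it is a spurious local optimum, although the global optimum is correct.*

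### 3.3 LARGE NETWORKS

Every large connected network of bounded degree extends beyond the horizon around each of its nodes. We show that defects like the one in Example 1 can then be placed in linearly many regions, and that the rest of the search cannot repair them. An adjacency is *false* if it is absent from $G$.

**Theorem 4** *For all $\Delta\ge2$ and $L\ge2$ there is $c>0$ with the following property. Let $G$ be any connected DAG with $n>\Delta^{L+1}$ nodes and degrees at most $\Delta$. Suppose that at most $n/(2\Delta^{2L+2})$ nodes are not regular, and that (1) and $\mathcal E$ hold. Then:*

*(a) there are at least $2^{n/(2\Delta^{5L+3})}$ local optima;*

*(b) SES returns each model, including $M(G)$, with probability at most $e^{-cn}$;*

*(c) with probability at least $1-e^{-cn}$, the output of SES has at least $cn$ false adjacencies.*

**Proof:** Call a DAG *short* if all its arcs join nodes at distance at most $L$. Its parent sets have size at most $D=\Delta^{L+1}$, and $D\le\varepsilon^{-1/2}$ by (1). So Lemma 3 applies to all moves from a short DAG, and shows that improving neighbors are short. Hence SES visits only short DAGs.

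*Regions.* At least $n/2$ nodes have only regular nodes within distance $2L+1$. Among them, greedily choose $z_1,\dots,z_m$ at pairwise distances above $5L+2$. This gives $m\ge n/(2\Delta^{5L+3})$. Let $R_j$ be the ball of radius $2L+1$ around $z_j$. A move *touches* $R_j$ if its arc has an end in $R_j$. The regions are more than $L$ apart, so an improving move touches at most one of them. A neighbor is determined by its triple $(x,y,Z)$, so at any time at most $K=2\Delta^{2L+2}D\,2^D$ improving neighbors touch a given region.

Since $G$ is connected and $n>D$, some node $z_j'$ is at distance exactly $L+1$ from $z_j$. Let $Q_j$ be a shortest path between them, and let $Z_j$ be its set of colliders. A model $M(H)$ has *type 1* at $j$ if $Z_j$ d-separates $z_j$ and $z'_j$ in $H[Q_j]$, and *type 0* otherwise. This is well defined, because equivalent DAGs have equivalent induced subgraphs by Theorem 1.

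Let $G_j$ be the DAG over $V$ that keeps the arcs of $G$ inside $R_j$, and put $J^j=J_L(G_j)$. The path $Q_j$ has no chord in $G$, so Lemma 5(b,c) implies:

(∗) An I-map of $J^j$ with no false adjacency inside $Q_j$ has type 0 at $j$.

Let $H_j^0=G_j$. Since $z_j\perp z_j'|Z_j$ is in $J^j$, Lemma 6(d) gives an inclusion optimal DAG $H_j^1$ for $J^j$ in which this d-separation holds. It also holds in the subgraph $H_j^1[Q_j]$.

Fix $\sigma\in\{0,1\}^m$. By Lemmas 5(b) and 6(c), $H_j^{\sigma_j}$ can be built by a sequence of $J^j$-additions, which we call the *script* of region $j$. Each of these additions lies inside $R_j$ and has $d(x,y|Z)\le L$, so it is improving by Lemma 3. A script has at most $E=\Delta^{2L+2}D$ steps.

During a run, region $j$ is *open* if the moves that have touched it form a proper initial part of its script. It is *captured* once they have completed the script, and *spoiled* if one of them departed from the script before completion. While a region is open, no arc joins it to the rest of the graph. Equivalence acts separately on the two parts. Hence the next step of the script remains available and improving, whatever happens elsewhere.

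*A captured region keeps its type.* At the moment of capture, the current model includes $M(H_j^{\sigma_j})$, so it is an I-map of $J^j$. It remains one. Additions only enlarge the model. If a deletion with triple $(x,y,Z)$ is not a $J^j$-deletion, then $y\in R_j$ and $d(x,y|Z)\le L$, so it is not improving. Thus Lemma 6(a) applies to every deletion made.

Next, no arc with head $y\in Q_j$ is added after the capture. An improving addition needs an active walk of length at most $L$ ending at $y$. This walk lies in $R_j$, so the move would be a $J^j$-addition, contrary to Lemma 6(a).

From then on, the subgraph induced by $Q_j$ therefore changes only by equivalence and by deletions. If $\sigma_j=0$, it never gains a false adjacency, and the output has type 0 by (∗). If $\sigma_j=1$, it never loses a d-separation, so the output has type 1. By (∗), the output then has a false adjacency inside $Q_j$.

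For every $\sigma$, SES may begin by following all $m$ scripts, and its output then has the types $\sigma$. This proves (a).

*Many regions are captured.* Fix $a\in(0,1]$. Put $\phi_j=1-aK^{-r}$ if region $j$ is open with $r$ steps left. Put $\phi_j=1-a$ if it is captured, and $\phi_j=1$ if it is spoiled. Condition on the past and on the event that the next move touches an open region $j$. This move follows the script with probability at least $1/K$, so the expected new value of $\phi_j$ is at most
$$1-K^{-1}aK^{-(r-1)}=\phi_j .$$
No other factor changes. Hence $\prod_j\phi_j$ is a supermartingale. SES stops after a bounded number of steps, and no region is open when it does. With $q=K^{-E}$, the final number $W$ of captured regions therefore satisfies
$$\mathbb E\,(1-a)^W\le(1-aq)^m\le e^{-aqm}.\tag{2}$$

Given a model $M$, choose each $\sigma_j$ opposite to the type of $M$ at $j$. Then SES can return $M$ only if $W=0$. By (2) with $a=1$, this has probability at most $e^{-qm}$.

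Finally, take all $\sigma_j=1$ and $a=1/2$. Markov's inequality gives
$$\Pr(W\le qm/2)\le2^{qm/2}e^{-qm/2}\le e^{-qm/7},$$
and the output has at least $W$ false adjacencies. So (b) and (c) hold with $c=q/(14\Delta^{5L+3})$. □

By Lemma 4, the regularity hypothesis holds with overwhelming probability for random weights.

**Example 2** *Take any sequence of connected DAGs of bounded degree, with independent uniform weights and $\theta=1/n$. Use the BIC with $N=n^{2L+1}$, for any sufficiently large fixed $L$. Then (1) holds for large $n$, and $\mathcal E$ holds with probability tending to one. So exponentially many local optima persist at polynomial sample sizes of arbitrarily high degree, whatever the graphs are.*

### 3.4 MARKOV CHAINS

The phenomenon does not depend on the arcs being weak. Let $X_1,\dots,X_n$ be the Gaussian Markov chain with $\Sigma_{ij}=\rho^{|i-j|}$, for any fixed $0<\rho<1$. Define $t$ by $\rho^{2t}=\varepsilon$, so that $t$ grows like $\log(N/\lambda)$.

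**Theorem 5** *There are $C,\eta>0$, depending only on $\rho$, such that the following holds on $\mathcal E_\eta$. If $C\le t\le n-C$, there are at least $4^{\,n(1-C(\log t)/t)}$ local optima. If $t\ge n+C$, the chain is the only local optimum.*

**Proof:** Call $(x,y,Z)$ *blocked* if a node of $Z$ lies between $x$ and $y$. In that case $\rho_{xy|Z}=0$. Otherwise let $h=|x-y|$, and let the nearest nodes of $Z$ beyond $x$ and beyond $y$ be at distances $i$ and $j$ from them, possibly infinite. Then
$$\rho_{xy|Z}^2=\rho^{2h}\,\frac{(1-\rho^{2i})(1-\rho^{2j})}{(1-\rho^{2(i+h)})(1-\rho^{2(j+h)})},$$
so $(1-\rho^2)\rho^h\le\rho_{xy|Z}\le\rho^h$.

The error bound of Lemma 2 uses only that residual coefficient vectors have bounded $\ell_1$ norm and that the eigenvalues of $\Sigma$ are bounded below. Both hold here, with constants depending on $\rho$. So for small $\eta$, sample partial correlations with $|Z|\le\varepsilon^{-1/2}$ have error at most $\sqrt\varepsilon/10$. Hence there is $b=b(\rho)$ such that:

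- $g<\varepsilon$ if the triple is blocked or $h\ge t+b$;
- $g>\varepsilon$ if it is not blocked and $h\le t-b$.

If $t\ge n+C$, this decides every triple in agreement with d-separation, and Lemma 6(b) gives uniqueness.

Now let $C\le t\le n-C$. Starting from node 1, cut the chain into blocks of length $\lceil t+b\rceil$. Let the last block absorb the remainder, up to a total length of $2\lfloor t-b\rfloor$. A tail of at most $4b+4$ further nodes may be left.

Build a DAG as follows. The ends of the blocks have no parents, and the tail is a path directed away from the last block. In each block, fix a middle node at distance at most $t-b$ from both ends, and give it these ends as parents. This splits the block into two gaps. Fill each gap recursively: choose any interior node of the current interval, give it the two ends of the interval as parents, and recurse on both sides.

No arc into the interior of a block is covered. A middle node has two parents, and neither has a parent in the block. Any other interior node $v$ has parents $u'$ and $u$ with $u'\to u$. The arc $u'\to v$ is not covered, because $u$ is a child of $u'$. The arc $u\to v$ is not covered, because $u$ has a second parent on its far side. These reasons persist when tail arcs are reversed. By Theorem 2, the equivalent DAGs therefore differ only in the position of the root on the tail path.

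In all these DAGs, each arc has length at most $t-b$ and an unblocked triple. So no deletion is improving. Consider an addition with head $y$. If $y$ is interior to a block, all other nodes between its two parents are its descendants, so the addition is blocked or creates a cycle. Otherwise, on each side of $y$, either the adjacent node is a parent of $y$, or all nodes at distance below $t+b$ are descendants of $y$. So no addition is improving, and the model is a local optimum.

A gap of length $h$ can be filled in $\frac1h\binom{2h-2}{h-1}\ge4^h/(8h^2)$ ways, all with different skeletons. There are at most $2n/t$ gaps, each of length at most $t$, and they cover all but $O(b)$ links of the chain. Multiplying gives the bound. □

As the sample grows, the lower bound thus approaches $4^{n-o(n)}$. The number of local optima then drops to one while $N/\lambda$ changes by a constant factor, near $\rho^{-2n}$.

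## 4 GREEDINESS

In this section, $\theta\le1/A$ and $\varepsilon\le\theta^4/A$ for a large constant $A=A(\Delta)$. This covers every horizon $L\ge2$. Constants in $O(\cdot)$ depend only on $\Delta$, and
$$\omega=\theta+\sqrt\varepsilon/\theta^2=O(A^{-1/2})$$
is as small as we wish. We write $r_{xy}$ for the marginal sample correlation. On $\mathcal E$, Lemmas 1 and 2 give
$$\hat\rho_{xy|Z}=\theta w_{xy}+O(\theta^2)\qquad\text{whenever }|Z|\le\varepsilon^{-1/2}.\tag{3}$$

### 4.1 NETWORKS WITHOUT SHORT CYCLES

**Theorem 6** *Let $G$ have no cycle of length three or four, and assume $\theta\le1/A$, $\varepsilon\le\theta^4/A$ and $\mathcal E$.*

*(a) Both versions of GES return $M(G)$.*

*(b) Suppose also that the absolute weights of arcs with a common head differ by at least $\theta$. Then for every $k>0$, KES returns $M(G)$ with probability at least*
$$\Big(\prod_{j\ge1}\big(1-(1-k)^j\big)\Big)^{10/\theta^2}.$$
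*This bound is positive and does not depend on $n$.*

**Proof:** Additions are ranked by their *value* $\log\hat\rho^{\,2}_{xy|Z}$. Let $x$ be adjacent to $y$ in $G$, and let $Z$ be a set of other neighbors of $y$. For $z\in Z$, put $s_z=1$ if $x\to y\leftarrow z$ in $G$, and $s_z=-1$ otherwise. As there are no short cycles, Lemmas 1 and 2 give
$$r_{yz}=\theta w_{yz}\big(1+O(\omega\theta)\big),\qquad r_{xz}=r_{xy}r_{yz}\Big(\frac{1-s_z}2+O(\omega)\Big).$$
The first estimate holds for any two adjacent nodes. The sample correlation matrix of $Z$ is $I+O(\theta^2)$. Therefore, after standardizing and conditioning on $Z$:

- the sample covariance of $x$ and $y$ is $r_{xy}\big(1-\sum_z\frac{1-s_z}2r_{yz}^2+O(\omega\theta^2)\big)$;
- the sample variance of $x$ is $1+O(\theta^4)$;
- the sample variance of $y$ is $1-\sum_zr_{yz}^2+O(\theta^4)$.

Hence
$$\log\hat\rho^{\,2}_{xy|Z}=\log r_{xy}^2+\theta^2\Big(\sum_{z\in Z}s_zw_{yz}^2+O(\omega)\Big).\tag{4}$$

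Suppose that the current model is $M(F)$ for a subgraph $F$ of $G$. For a missing arc $u\to v$ of $G$, the *correct* move adds it to $F$. By (3), correct moves are improving, no deletion is improving, and adding a false adjacency has value below that of every correct move by more than 1.

We claim that any other neighbor that makes $u$ and $v$ adjacent has value at least $\theta^2/5$ below the correct move. Let it arise from a DAG $H$ equivalent to $F$. Any two parents of a node form a v-structure. So $Pa_H(v)=Pa_F(v)$, unless both sets have at most one element.

Suppose first that the move adds $u\to v$. Then $Pa_H(v)\ne Pa_F(v)$, as otherwise it yields the correct model. So $Pa_H(v)$ omits the parent of $v$ in $F$, or consists of a child of $v$ in $F$. Either way, the sum in (4) drops by at least $1/4$.

Suppose next that the move adds $v\to u$. Then all its signs are $-1$, whereas those of the correct move are $+1$. The sum drops by at least $1/4$, unless $Pa_H(u)$ and $Pa_F(v)$ are both empty. In that case neither move creates a v-structure, and they yield the same model. This proves the claim.

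It follows that GES makes only correct moves until $F=G$. At that point every addition has $\Sigma_{xy|Z}=0$, so the search stops by Lemma 2. This proves (a).

For (b), order the arcs into each node by decreasing absolute weight. Let $a_e$ be the value of the correct move for an arc $e$ when exactly the stronger arcs into its head are present. By (4), any move that adds the adjacency of $e$ has value $\log(\theta^2w_e^2)+O(\omega\theta)$. By the separation hypothesis, any move for a weaker arc with the same head therefore has value at most $a_e-\theta$.

Divide the real line into half-open bins of length $\theta^2/5$. The numbers $a_e$ lie in an interval of length $3/2$, so they occupy at most $10/\theta^2$ bins.

Suppose that, at each node, $F$ contains an initial segment of the incoming arcs. Consider the highest bin that contains $a_e$ for a missing arc $e$, and let it contain $j$ missing arcs. Each is the strongest missing arc into its head, so its correct move has value $a_e$. By the claim and the preceding bounds, every other improving neighbor has value below this bin. These $j$ moves are thus the $j$ best.

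KES samples at least a fraction $k$ of the improving neighbors, so it makes one of these moves with probability at least $1-(1-k)^j$. Doing so preserves the assumption on $F$ and decreases $j$ by one. Multiplying over the steps in each bin, and then over the bins, gives the bound. □

With $\lambda=C_0\log n$, part (a) needs only $N=O(\theta^{-4}\log n)$ cases. The power of $\theta$ cannot be improved, since $x\to y\to z$ and $x\to y\leftarrow z$ with equal weights are at Kullback–Leibler divergence $O(\theta^4)$.

**Example 3** *Let $G$ be any large connected DAG of bounded degree without cycles of length three or four, for instance a polytree. Draw the weights independently and uniformly from fixed intervals, using separated intervals for arcs with a common head. Fix $L\ge2$ and a small $\theta$, and take $\lambda=C_0\log n$ and $N=\lceil\lambda\theta^{-2L-1}\rceil$. With probability tending to one, Theorems 4 and 6 apply to the same data. As $n$ grows, the success probability of KES is exponentially small for $k=0$, bounded away from zero for each $k>0$, and one for $k=1$.*

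The Alarm network is discrete and lies outside these hypotheses, but this is the pattern that Nielsen et al. report for it.

### 4.2 THE SQUARE GRID

Cycles of length four cannot be allowed in Theorem 6(a). Let $G$ be the $m\times m$ grid with all arcs directed north or east, so that $n=m^2$ and $\Delta=4$. Let the weights be positive.

Consider the boundary cycle of a square of side $2L$. Let $e_0$ be one of its two arcs at the south-west corner, and let $\Pi$ be the path obtained by removing $e_0$. The square is a *trap* if the arcs of $\Pi$ have weights in $[0.95,1]$ and all other arcs with an end on $\Pi$ have weights in $[0.8,0.9]$.

**Theorem 7** *Assume $\theta\le1/A$, $\varepsilon\le\theta^4/A$ and $\mathcal E$. Let $L$ be the integer with $(4\theta)^{L+1}\le\sqrt\varepsilon/3<(4\theta)^L$. If the grid contains a trap of side $2L$, then two-phase GES does not return $M(G)$.*

*Consequently, there is an absolute constant $c>0$ such that, for fixed $\theta\le1/A$, $\lambda\ge C_0\log n$ and $N\ge A\lambda\theta^{-4}$, two-phase GES fails with probability tending to one as $n\to\infty$:*

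*(a) for independent uniform weights on $[1/2,1]$, whenever $N\le n^{c\log(1/\theta)}$;*

*(b) for a suitable open set of weights, whenever $N\le\theta^{-c\sqrt n}$.*

**Proof:** A node of the grid has at most $2L(L+1)\le\varepsilon^{-1/2}$ others within distance $L$. By Lemmas 1 and 2 and induction, GES adds only arcs between nodes at distance at most $L$.

We first show that the forward phase builds $\Pi$ without v-structures. Suppose that the arcs touching $\Pi$ so far form subpaths of $\Pi$ with no v-structure, and that some adjacency of $\Pi$ is missing. It can be added with $Z=\emptyset$, by rooting a subpath at its end. By (3), this move is improving, and it beats every addition that touches $\Pi$ without being an adjacency of $\Pi$.

The only other way to add an adjacency of $\Pi$ is as $x\to y$ with $Z=\{z\}$, where $x,y,z$ are consecutive on $\Pi$. With $\mu=r_{xz}/(r_{xy}r_{yz})=O(1)$,
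$$\hat\rho^{\,2}_{xy|z}=r_{xy}^2\big(1+(1-2\mu)r_{yz}^2+O(\theta^4)\big).$$
If $y$ is not a collider between $x$ and $z$ in $G$, then $\mu\ge1-O(\omega)$, as the weights are positive. Otherwise $y$ is the north-east corner. Then $x$ and $z$ have a common parent inside the square, and $\mu\ge0.8^2-O(\omega)$. In both cases $\hat\rho^{\,2}_{xy|z}<r^2_{xy}$, so GES prefers $Z=\emptyset$.

Thus the final DAG $H$ of the forward phase includes the model of the DAG $F$ that consists of $\Pi$ directed from one end to the other. The backward phase only shrinks the model. So if GES succeeds, then $M(H)$ also includes $M(G)$.

We derive a contradiction by the fill-in argument of Rose et al. (1976). Mark the nodes of the cycle in the reverse of a causal order of $H$, and stop when $L$ consecutive nodes are first marked. The marked run that contains them has at most $2L-1$ nodes. Together with its two unmarked neighbors $x$ and $y$, it forms a path of length between $L+1$ and $2L$. This path turns at most one corner, so $x$ and $y$ are at distance more than $L$. Hence they are not adjacent in $H$.

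The parents in $H$ of the later of $x$ and $y$ therefore d-separate them in $H$, and so also in $G$ and in $F$. These parents precede every node of the run. But the path is too short to contain both $e_0$ and the north-east corner. So it is collider-free in $F$ or in $G$, and is active there. This is the contradiction.

A given square is a trap with probability at least $10^{-32L}$. There are $\lfloor m/(2L+2)\rfloor^2$ squares that involve disjoint sets of arcs. In case (a) we have $L\le1+c\log n$, so for small $c$ a trap exists with probability tending to one. In case (b) we have $L\le1+cm$, so a trap fits in the grid. □

## 5 CONCLUSIONS

Faithfulness does not protect equivalence search at finite sample size. For Gaussian BNs with weak arcs, a sample replaces d-separation by its length-bounded version, and the local optima are the inclusion optimal models of that version. The global optimum is correct once the sample size exceeds the fourth power of $1/\theta$. Spurious local optima remain until it exceeds the power $2\ell(G)$. On every large connected network of bounded degree with typical weights, they are exponentially many and SES spreads over them. Greediness, which is irrelevant in the limit, is what makes the search succeed on networks without short cycles. On the grid, even two-phase GES fails.

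The results have limits. They concern Gaussian data and the inclusion boundary neighborhood. Theorems 3 and 4 require $\theta$ to be small in terms of the horizon, and they exclude the sample sizes at which the horizon changes. At a fixed arc strength and unbounded horizon, we have counted local optima only for Markov chains. Whether Theorem 4 holds in that regime for all networks, and whether it holds for discrete variables, remain open.

## References

Anandkumar A., Tan V. Y. F., Huang F. and Willsky A. S. (2012). High-Dimensional Gaussian Graphical Model Selection: Walk Summability and Local Separation Criterion, *Journal of Machine Learning Research*, 13.

Chickering D. M. (2002). Optimal Structure Identification with Greedy Search, *Journal of Machine Learning Research*, 3, pp. 507-554.

Chickering D. M. and Meek C. (2002). Finding Optimal Bayesian Networks, *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*, pp. 94-102.

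Draisma J., Sullivant S. and Talaska K. (2013). Positivity for Gaussian Graphical Models, *Advances in Applied Mathematics*, 50.

Lam W.-Y., Andrews B. and Ramsey J. (2022). Greedy Relaxations of the Sparsest Permutation Algorithm, *Proceedings of the Thirty-Eighth Conference on Uncertainty in Artificial Intelligence*. arXiv:2206.05421.

Lu N. Y., Zhang K. and Yuan C. (2021). Improving Causal Discovery by Optimal Bayesian Network Learning, *Proceedings of the Thirty-Fifth AAAI Conference on Artificial Intelligence*.

Meek C. (1997). *Graphical Models: Selecting Causal and Statistical Models*, PhD Thesis, Carnegie Mellon University.

Nandy P., Hauser A. and Maathuis M. H. (2018). High-Dimensional Consistency in Score-Based and Hybrid Structure Learning, *Annals of Statistics*, 46. arXiv:1507.02608.

Nazaret A. and Blei D. (2024). Extremely Greedy Equivalence Search, *Proceedings of the Fortieth Conference on Uncertainty in Artificial Intelligence*. arXiv:2502.19551.

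Nielsen J. D., Kočka T. and Peña J. M. (2003). On Local Optima in Learning Bayesian Networks, *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2500.

Ravikumar P., Wainwright M. J., Raskutti G. and Yu B. (2011). High-Dimensional Covariance Estimation by Minimizing $\ell_1$-Penalized Log-Determinant Divergence, *Electronic Journal of Statistics*, 5.

Rose D. J., Tarjan R. E. and Lueker G. S. (1976). Algorithmic Aspects of Vertex Elimination on Graphs, *SIAM Journal on Computing*, 5.

Shachter R. D. (1998). Bayes-Ball: The Rational Pastime, *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*.

Sondhi A. and Shojaie A. (2019). The Reduced PC-Algorithm: Improved Causal Structure Learning in Large Random Networks, *Journal of Machine Learning Research*, 20. arXiv:1806.06209.

Uhler C., Raskutti G., Bühlmann P. and Yu B. (2013). Geometry of the Faithfulness Assumption in Causal Inference, *Annals of Statistics*, 41, pp. 436-463.

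Verma T. and Pearl J. (1988). Causal Networks: Semantics and Expressiveness, *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*.

Verma T. and Pearl J. (1990). Equivalence and Synthesis of Causal Models, *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

Wright S. (1934). The Method of Path Coefficients, *Annals of Mathematical Statistics*, 5.

Zhou Q. and Chang H. (2023). Complexity Analysis of Bayesian Learning of High-Dimensional DAG Models and Their Equivalence Classes, *Annals of Statistics*, 51. arXiv:2101.04084.
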